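# Approximate Capacity of the Fast Fading Dirt Channel for Any Finite-Variance State and Fading of Finite Differential Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "writing on fast fading dirt" channel, a state known to the transmitter reaches the receiver through a fading process that the transmitter does not observe. Rini and Shamai determined its approximate capacity for discrete states that satisfy a separation condition. We remove both the discreteness and the separation assumptions. For every state distribution of finite variance, and every fading distribution of finite variance and finite differential entropy, we determine capacity to within $12+3\delta$ bits when neither terminal knows the fading, and to within $14+3\delta$ bits when the receiver knows it. Here $\delta$ is the divergence of the fading from a Gaussian of the same mean and variance. The gaps do not depend on the state distribution, the powers or the mean of the fading. Both inner bounds use the state only causally. Under the original separation conditions, and for any fading, we also reduce the gaps of 15 and 6 bits to 2 and 2.7 bits.

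## Introduction

A transmitter that knows an interfering signal can neutralize it, provided that it also knows the gain with which that signal is received [2]. When the gain fades, one alternative is to let the receiver decode the interference. This works well for a sparse constellation. It becomes expensive when the constellation is dense, and it is impossible when the interference is continuous. One would therefore like to know how much rate a given interference distribution costs. We answer this question, up to a bounded number of bits, for fading of finite differential entropy.

**Literature Review:** The "Writing on Fast Fading Dirt" (WFFD) channel is a Gel'fand–Pinsker (GP) channel [3]. It has been studied with No Channel Side Information (NCSI) and with Receiver Channel Side Information (RCSI). Our starting point is the work of Rini and Shamai [1], who show that state decoding is within 15 bits (NCSI) and 6 bits (RCSI) of capacity for separated discrete states. For a Gaussian state, the same authors determine the NCSI capacity to within $\delta+1/2$ bits [4]. They also approximate the RCSI capacity for a Gaussian state and certain discrete, narrow or heavy-tailed fading laws, leaving Gaussian, Rayleigh and uniform fading open [5]. The aligned image set method of Davoodi and Jafar [6], which is used in [1], applies to fading with a bounded density but carries a slack of order $\log\log P$ at power $P$.

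Our RCSI proof also uses ideas from outside information theory. Counting pairwise collisions is the method of [6] and of Córdoba's bound for planar Kakeya sets [7]. Babichenko, Peres, Peretz, Sousi and Winkler [8] used the Cauchy walk to construct optimal Kakeya sets. Bounding hitting probabilities through potentials is classical; see [9]. Recent work [10], [11] studies Kakeya problems with prescribed weights by means of potential-theoretic capacities. These results concern areas and hitting probabilities, whereas we need a two-sided estimate of a Shannon entropy.

**Contributions:** For any finite-variance state and fading of finite differential entropy, we obtain the following.

- The NCSI capacity to within $12+3\delta$ bits, in closed form (Th. 1).
- The RCSI capacity to within $14+3\delta$ bits, in terms of an "ordered entropy" of the state (Th. 2). A greedy algorithm approximates this quantity to within a constant.
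- Explicit RCSI expressions, up to a constant, for PAM and Gaussian states (Cor. 2). These cover the Gaussian, Rayleigh and uniform fading cases left open in [5].

For the channels treated in [1], with no further assumption on the fading, we reduce the gaps to 2 and 2.7 bits (Lem. 1 and Lem. 3). We have not optimized the constants. For a Gaussian state with NCSI, the gap of [4] is smaller than ours.

**Organization:** Sec. I defines the model and Sec. II recalls the results we use. Sec. III treats NCSI and Sec. IV treats RCSI. Sec. V concludes. The main text explains the ideas, and the appendices contain the full proofs.

## I. Channel Model

The output of the WFFD channel is
$$Y_i=X_i+cA_iS_i+Z_i,\qquad i=1,\dots,N,$$
where $c>0$ and $S^N,A^N,Z^N$ are independent, real, i.i.d. sequences with $Z_i\sim\mathcal N(0,1)$. The transmitter knows $S^N$ non-causally, and $\sum_i\mathbb E X_i^2\le NP$. As in [1], we normalize $\mathbb ES^2=\mathrm{Var}\,A=1$. The law of $S$ is otherwise arbitrary.

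- **WFFD-NCSI:** the receiver observes $Y^N$. The capacity is $\mathcal C_{\rm N}$.
- **WFFD-RCSI:** the receiver observes $(Y^N,A^N)$. The capacity is $\mathcal C_{\rm R}$.

Logarithms are in base 2, $\lfloor x\rceil=\lfloor x+1/2\rfloor$, and constants in $O(\cdot)$ are absolute. For a random variable $V$ of finite positive variance, let
$$\delta(V)=D\big(P_V\,\|\,\mathcal N(\mathbb EV,\mathrm{Var}\,V)\big)=\tfrac12\log(2\pi e\,\mathrm{Var}\,V)-h(V).$$
This quantity is invariant under invertible affine maps. By data processing, it is subadditive over independent summands. Throughout,
$$T=cS,\qquad \mu=\mathbb EA,\qquad B=A-\mu,\qquad \delta=\delta(A),\qquad \tau=\sqrt{\frac{1+P}{1+\mu^2}}.$$
Thus $\tau$ is the value of $|T|$ at which the interference is as strong as the input plus noise. We have $\delta=0$ for Gaussian fading, $\delta<0.08$ for Rayleigh fading and $\delta<0.255$ for uniform fading.

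A recurring example is the equiprobable $\ell$-PAM state, for which adjacent values of $T$ are at distance $d=c\sqrt{12/(\ell^2-1)}$.

## II. Related Results

The formulas in this section are written for NCSI. For RCSI, replace $Y$ by $(Y,A)$.

• **GP channel:** The converse of [3] (see also [13, Ch. 7]) gives
$$\mathcal C\le\sup\,\{I(U;Y)-I(U;S)\}.\tag{1}$$
The supremum is over $(U,X,S)$ independent of $(A,Z)$, with $\mathbb EX^2\le P$ and $I(U;S)<\infty$. The proof uses only Fano's inequality and the Csiszár sum identity, so it applies to real alphabets.

• **Shannon strategies:** If $U$ is independent of $S$ and $X=x(U,S)$ satisfies $\mathbb EX^2\le P$, then
$$\mathcal C\ge I(U;Y),\tag{2}$$
and this rate requires only causal state knowledge [14]. We use modulo strategies, as in [15]. We put $\Delta=\sqrt{12P}$, and "mod $\Delta$" denotes reduction to $[-\Delta/2,\Delta/2)$. A uniform variable on this interval has power $P$.

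• **State decoding:** For a discrete state, the rate
$$R^{\rm SD}=\sup_{P_{X|S}}I(X,S;Y)-H(S)$$
is achievable. The NCSI theorem of [1] assumes $P,c^2>1$ and
$$|i-c(as-\tilde a\tilde s)|>\tfrac12\quad\text{for all integers } |i|\le2\lceil\sqrt P\rceil,\tag{3}$$
for all states $s\ne\tilde s$ and all $a,\tilde a$ in the support $\mathcal A$ of $A$. (The parentheses are missing in the statement in [1]; we place them as in its proof.) The RCSI theorem assumes instead
$$|i-ca(s-\tilde s)|>\tfrac12\quad\text{for all integers } |i|\le2\lfloor\sqrt P\rfloor.\tag{4}$$

## III. WFFD-NCSI Channel

The transmitter can pre-cancel $\mu T$. What remains is the noise $BT+Z$. Its conditional standard deviation and its dyadic scale are
$$\sigma=\sqrt{1+T^2},\qquad K=\lfloor\log\sigma\rfloor.$$
A receiver that knew $K$ could attain about $\mathbb E\,\frac12\log(1+P/\sigma^2)$, so it has no need for the rest of the state. When $|T|>\tau$, the magnitude of $Y$ nearly reveals $K$. On the event $\mathcal E=\{|T|\le\tau\}$, the input masks $K$. The next theorem shows that every code must then pay for the entropy of $K$, even though the transmitter knows $K$ in advance.

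**Theorem 1. Approximate capacity of the WFFD-NCSI channel.** *Let $\delta<\infty$ and*
$$R_{\rm N}=\mathbb E\left[\frac12\log\left(1+\frac{P}{1+c^2S^2}\right)\right]-\mathbb P[\mathcal E]\,H(K\mid\mathcal E),$$
*where $H(K\mid\mathcal E)$ is the entropy of $K$ given that $\mathcal E$ occurs, and the last term is zero if $\mathbb P[\mathcal E]=0$. For all $P,c>0$, all $\mu$ and every state distribution,*
$$R_{\rm N}-6-\delta\ \le\ \mathcal C_{\rm N}\ \le\ R_{\rm N}+6+2\delta.$$
*The inner bound is attained with causal state knowledge.*

*Proof:* See App. B.

**Corollary 1. PAM and Gaussian states.** *If $S$ is standard Gaussian, or $\ell$-PAM with $\ell$ even, then $R_{\rm N}=\frac12\log\big(1+P/(1+c^2)\big)+O(1)$.*

*Proof:* See App. D.

Without separation, state decoding can be far from optimal. Take $A\sim\mathcal N(0,1)$, an even PAM state with $d=1$, and $P=c^4$. Then $\mathcal C_{\rm N}=\frac14\log P+O(1)$, while
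$$R^{\rm SD}\le\tfrac12\log(1+P+c^2)-\mathbb E\log\sigma-\log\ell=O(1).$$

The entropy term in $R_{\rm N}$ cannot be dropped. Let $A\sim\mathcal N(0,1)$, $P=4^r$, and let $T$ be uniform on $\{\pm2^j:1\le j\le r\}$. Then $H(K\mid\mathcal E)=\log r$, and $\mathcal C_{\rm N}=\frac14\log P-\log\log P+O(1)$.

Condition (3) also allows fading with $\delta=\infty$. The next lemma improves the gap of [1] for all channels that satisfy it.

**Lemma 1. Separated states, NCSI.** *If $P>1$, the state is discrete and (3) holds, then $R^{\rm SD}\le\mathcal C_{\rm N}\le R^{\rm SD}+2$.*

*Proof:* See App. E.

## IV. WFFD-RCSI Channel

A receiver that knows $A$ can locate $T$ to within about $\tau$, and the noise makes variations of $T$ below unit size irrelevant. We therefore define
$$J=\lfloor T/(2\tau)\rfloor,\qquad M=\lfloor T\rceil.$$
Given $J$, the variable $M$ takes finitely many values, and decoding it costs $H(M|J)$ bits.

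The transmitter can do better by making different states produce the same output. Since it does not know $A$, it can make states $m$ and $m'$ collide only with probability of order
$$\kappa_0(m,m')=\frac1{1+|m-m'|}.$$
The following quantity measures the entropy that remains after such collisions.

**Definition. Ordered entropy.** Let $p$ be a finitely supported distribution on $\mathbb Z$, and let $\kappa\ge0$ be a symmetric kernel with $\kappa(m,m)=1$. For a total order $\preceq$ on the support of $p$, put
$$\mathsf H_\kappa(p,\preceq)=-\sum_mp(m)\log\sum_{m'\preceq m}p(m')\kappa(m,m').$$
The *ordered entropy* and its conditional version are
$$\mathsf H(p)=\max_\preceq\mathsf H_{\kappa_0}(p,\preceq),\qquad \mathsf H(M|J)=\sum_j\mathbb P[J=j]\,\mathsf H(P_{M|J=j}).$$
A *$\kappa$-greedy order* is built as follows. Start with $\mathcal D=\operatorname{supp}p$. For $m\in\mathcal D$, form the one-sided sums
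$$g^+(m)=\sum_{m'\in\mathcal D,\ m'\ge m}p(m')\kappa(m,m'),\qquad g^-(m)=\sum_{m'\in\mathcal D,\ m'\le m}p(m')\kappa(m,m').$$
Choose $m$ maximizing $\max\{g^+(m),g^-(m)\}$, declare it the $\preceq$-largest element of $\mathcal D$, delete it, and repeat.

Without the restriction $m'\preceq m$, the first formula is the similarity-sensitive entropy of Leinster and Cobbold [12]. The restriction is what allows our inner and outer bounds to meet.

**Theorem 2. Approximate capacity of the WFFD-RCSI channel.** *Let $\delta<\infty$ and*
$$R_{\rm R}=\tfrac12\log(1+P)-\mathsf H(M|J).$$
*For all $P,c>0$, all $\mu$ and every state distribution,*
$$R_{\rm R}-10-2\delta\ \le\ \mathcal C_{\rm R}\ \le\ R_{\rm R}+4+\delta.$$
*The inner bound is attained with causal state knowledge.*

*Proof:* See App. C.

In the inner bound, each code letter contains a whole path of a Cauchy random walk, and the transmitter reads the path at "time" $M$. The outer bound counts only collisions with states that precede the true one, and it holds for every order. For a greedy order, the probability mass of these colliding states is rarely much smaller than its mean. This is why the two bounds agree.

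**Lemma 2. Evaluating the ordered entropy.** *For every finitely supported $p$ and every $\kappa_0$-greedy order $\preceq^*$,*
$$0\le\mathsf H(p)-\mathsf H_{\kappa_0}(p,\preceq^*)\le\log(2e^2),$$
$$H(p)-\log(2+2H(p))\le\mathsf H(p)\le H(p).$$

*Proof:* See App. D.

A greedy order on $r$ points takes $O(r^2)$ arithmetic operations to compute. For standard states, the ordered entropy can be evaluated explicitly.

**Corollary 2. PAM and Gaussian states.** *Let $S$ be $\ell$-PAM, or let $S$ be standard Gaussian and set $d=0$. With $n=1+\min\{c,\tau\}/(1+d)$,*
$$R_{\rm R}=\frac12\log(1+P)-\log n+\log\left(1+\frac{\log n}{1+d}\right)+O(1).$$
*If $\delta<\infty$, the same expression gives $\mathcal C_{\rm R}$ to within $O(1+\delta)$.*

*Proof:* See App. D.

For example, let $A\sim\mathcal N(0,1)$ and $P=c^2$, and take a PAM state with $d=1$. As $P\to\infty$, we have $\mathcal C_{\rm R}=\log\log P+O(1)$, while $R^{\rm SD}\le\frac12\log(1+2P)-\log\ell=O(1)$.

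**Lemma 3. Separated states, RCSI.** *If $P>1$, the state is discrete and (4) holds, then $R^{\rm SD}\le\mathcal C_{\rm R}\le R^{\rm SD}+2.7$.*

*Proof:* See App. E.

We close with two remarks on $\delta$ that apply to both theorems. In both, $G$ is an independent standard Gaussian.

*Remark 1 (the outer bounds must grow linearly in $\delta$).* Let $S$ be Gaussian, $c^2=P>1$, and $A=\pm\sqrt{1-1/P}+G/\sqrt P$ with a fair sign. Then $\delta\le\frac12\log P$. Send $X=(U-\sqrt{1-1/P}\,T)\bmod\Delta$ with $U$ uniform. When the sign is positive, the residual noise has variance 2. Hence
$$h\big((Y-U)\bmod\Delta\big)\le1+\tfrac12\log\Delta+\tfrac14\log(4\pi e),$$
and the rate $\frac14\log P-O(1)$ is achievable in both models. By the corollaries, $R_{\rm N}$ and $R_{\rm R}$ are $O(\log\log P)$ as $P\to\infty$. So the coefficient of $\delta$ in either outer bound cannot be reduced below $1/2$.

*Remark 2 (fading without a density).* Put $A'=A+G/c$ and $Y'=X+cA'S+Z'$, where $Z'$ is an independent copy of $Z$. Then $\delta(A')\le\min\{\delta,\frac12\log(1+c^2)\}$. Both $I(U;Y'|Y)$ and $I(U;Y|Y')$ are at most $h(Y'-Y)-h(Z)\le\frac12\log3$, and this remains true given $(A,G)$. The right sides of (1) and (2) therefore change by less than $0.8$ bits when $A$ is replaced by $A'$. So both theorems hold for any finite-variance fading, with $0.8$ more bits on each side, if $(c,\mu,\delta)$ is replaced by $(\sqrt{1+c^2},\,c\mu/\sqrt{1+c^2},\,\delta(A'))$. The resulting gap may grow with $c$.

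## V. Conclusions

For fading of finite differential entropy, we have determined the capacity of the WFFD channel for every finite-variance state, to within a gap that depends only on $\delta$. Without fading knowledge, the receiver needs only the scale of the state, and pays for it when the input masks it. With fading knowledge, the cost of the state is its ordered entropy, which can be smaller than its Shannon entropy by an unbounded amount. In both models, non-causal state knowledge is worth at most $14+3\delta$ bits more than causal knowledge. For discrete fading and non-separated states, our results do not give a gap that is uniform in $c$.

## Appendix A. Auxiliary Inequalities

We use the standard change-of-measure inequality: for $\Lambda\ge0$,
$$\mathbb E_{\mathbb P}\log\Lambda\le D(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\Lambda.\tag{5}$$
We also use the fact that reduction mod $\Delta$ does not increase differential entropy. From now on, $\Theta$ is uniform on $[0,1)$ and independent of all other variables.

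**Lemma 4.**

(a) *If $F>0$ satisfies $\mathbb P[F\le x]\le x$ for all $x>0$, then $\mathbb E\log F\ge-\log e$ and $\mathbb EF^{-1/2}\le2$. The hypothesis holds for $F=\sum_{v\preceq V}P_V(v)$ whenever $V$ takes values in a finite totally ordered set.*

(b) *If $\delta(V)<\infty$ and $\tilde V=|V|/\sqrt{\mathbb EV^2}$, then*
$$\mathbb E\log(1/\tilde V)\le1.57+2\delta(V),\qquad \mathbb E|\log\tilde V|\le2.11+2\delta(V).$$

(c) *If $\hat V$ is a function of $Y$, then $H(\lfloor V\rfloor\mid Y)\le\log\big(e(1+2\,\mathbb E|V-\hat V|)\big)$.*

*Proof.* (a) The variable $F$ stochastically dominates $\Theta$, which gives both moment bounds. For the last claim, the values of $V$ with $F\le x$ form an initial segment of total mass at most $x$.

(b) Scale so that $\mathbb EV^2=1$. Let $V'\sim\mathcal N(\nu,s^2)$ have the mean and variance of $V$, so that $\nu^2+s^2=1$. For $\lambda>0$, the inequality $e^x\ge1+x$ gives
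$$\mathbb Ee^{-\lambda V'^2}=\left[(1+2\lambda s^2)\exp\frac{2\lambda\nu^2}{1+2\lambda s^2}\right]^{-1/2}\le(1+2\lambda)^{-1/2}=\mathbb Ee^{-\lambda G^2},$$
where $G\sim\mathcal N(0,1)$. Integrating against $\lambda^{-3/4}d\lambda/\Gamma(1/4)$ yields
$$\mathbb E|V'|^{-1/2}\le\mathbb E|G|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<1.721.$$
Now (5) with $\Lambda=|V|^{-1/2}$ proves the first bound. The second follows from $|\log x|\le\log(1/x)+x^2(\log e)/e$.

(c) We have $H(\lfloor V\rfloor\mid Y)=h(\lfloor V\rfloor+\Theta-\hat V\mid Y)$ and $\mathbb E|\lfloor V\rfloor+\Theta-V|\le1/2$. A variable with first absolute moment $x$ has differential entropy at most $\log(2ex)$. ∎

## Appendix B. Proof of Th. 1

Let $\alpha=\mathbb P[\mathcal E]$.

• **Outer bound: side information.** Fix $(U,X)$ as in (1). Let $\hat S=S$ outside $\mathcal E$, and let $\hat S$ equal a special symbol $*$ on $\mathcal E$. Since $\hat S$ is a function of $S$,
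$$I(U;Y)-I(U;S)\le I(U;Y|\hat S)-I(U;S|\hat S).\tag{6}$$
Put
$$\Omega=2+2\,\frac{1+\mathbb E[X^2|\hat S]}{1+P}.$$
Then $\mathbb E\Omega\le4$, so $\mathbb E\frac12\log\Omega\le1$.

• **Outer bound: strong states.** Condition on $\hat S=s\neq*$, and let $P_s=\mathbb E[X^2|S=s]$. Since $\delta(csB+Z)\le\delta$,
$$I(U;Y|S=s)\le\frac12\log\left(1+\frac{P_s}{\sigma^2}\right)+\delta\le\frac12\log\left(1+\frac P{\sigma^2}\right)+\frac12\log\Omega+\delta.\tag{7}$$
The second step uses $(\sigma^2+P_s)/(\sigma^2+P)\le1+P_s/(1+P)\le\Omega$.

• **Outer bound: weak states.** Suppose $\alpha>0$. In this step all quantities are conditioned on $\mathcal E$, so $K$ takes finitely many values.

Let $\mathbb Q$ be the joint law obtained by replacing $P_A$ with $\mathcal N(\mu,1)$. Let $p(k|u)$ be the law of $K$ given $U=u$, which is the same under $\mathbb P$ and $\mathbb Q$. Let $q_k(y|u)$ be the $\mathbb Q$-density of $Y$ given $(U,K)=(u,k)$, and let $q(y|u)=\sum_kp(k|u)q_k(y|u)$. Each $q_k$ is a mixture of Gaussian densities of variance at least $4^k$. Hence $q_k\le2^{-k}/\sqrt{2\pi}$.

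Write $\delta_1=D(\mathbb P_{UY}\|\mathbb Q_{UY})$ and $\delta_2=D(\mathbb P_{K|UY}\|\mathbb Q_{K|UY}\mid\mathbb P_{UY})$. The chain rule and data processing give $\delta_1+\delta_2\le\delta$. Since $\mathbb P_U=\mathbb Q_U$,
$$h(Y|U)=-\mathbb E\log q(Y|U)-\delta_1.\tag{8}$$
Define
$$F=\frac{\sum_{k\ge K}p(k|U)q_k(Y|U)}{q(Y|U)},\qquad \Lambda=\sum_{k\ge K}\frac{p(k|U)}{p(K|U)}\,2^{K-k}.$$
By Lem. 4(a), $\mathbb E_{\mathbb Q}[F^{-1/2}|U,Y]\le2$. Applying (5) given $(U,Y)$ yields $\mathbb E\log F\ge-2-2\delta_2$. Also,
$$\mathbb E\Lambda\le\mathbb E\sum_kp(k|U)\sum_{k'\le k}2^{k'-k}\le2.$$
The bound on $q_k$ gives $q(Y|U)\,F\le2^{-K}p(K|U)\Lambda/\sqrt{2\pi}$. Taking expected logarithms and using (8),
$$h(Y|U)\ge\tfrac12\log(2\pi)+\mathbb EK+H(K|U)-3-2\delta.$$
Next, $I(U;S)\ge H(K)-H(K|U)$ and $K\ge\log\sigma-1$. Moreover,
$$\mathbb EY^2\le2\,\mathbb E(X+Z)^2+2(1+\mu^2)\tau^2=(1+P)\,\Omega.$$
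Bounding $h(Y)$ by the Gaussian entropy, we obtain
$$I(U;Y)-I(U;S)\le\mathbb E\,\frac12\log\frac{1+P}{\sigma^2}-H(K)+\frac12\log\Omega+4+\frac12\log e+2\delta.\tag{9}$$

Finally, $(1+P)/\sigma^2\le1+P/\sigma^2$. Averaging (7) and (9) over $\hat S$ in (6) gives $\mathcal C_{\rm N}\le R_{\rm N}+5.73+2\delta$.

• **Inner bound: the rate with $K$ known.** Let $U$ be uniform on $[-\Delta/2,\Delta/2)$ and independent of $S$, and send $X=(U-\mu T)\bmod\Delta$. Then $X$ is uniform and independent of $S$. By (2),
$$\mathcal C_{\rm N}\ge I(U;Y)\ge I(U;Y|K)-H(K|Y).$$
We have $Y\equiv U+BT+Z\pmod\Delta$ and $\mathbb E[(BT+Z)^2|K=k]\le4^{k+1}$. With $\theta=2\pi e/3$, it follows that
$$I(U;Y|K=k)\ge\frac12\log\max\left\{1,\frac{P}{\theta4^k}\right\}\ge\frac12\log\frac{1+P4^{-k}}{1+\theta}.$$
Since $4^K\le\sigma^2$,
$$I(U;Y|K)\ge\mathbb E\,\tfrac12\log(1+P/\sigma^2)-1.38.\tag{10}$$

• **Inner bound: the cost of $K$.** Condition on $T=t$ with $|t|>\tau$. Then $Y=X+tA+Z$ is a sum of independent terms, so $\delta(Y)\le\delta+0.255$. Its second moment lies between $(1+\mu^2)t^2$ and twice that value.

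Let $\hat\sigma=\sqrt{1+Y^2/(1+\mu^2)}$. The function $\log\sqrt{1+x^2}$ is 1-Lipschitz in $\log|x|$. Hence Lem. 4(b) gives
$$\mathbb E\big[\,|\log\hat\sigma-\log\sigma|\ \big|\ T=t\big]\le\tfrac12+2.11+2(\delta+0.255)=3.12+2\delta.$$
By Lem. 4(c), $H(K|Y,\mathcal E^c)\le\log(e(7.24+4\delta))$.

The binary entropy function satisfies $h_2(\alpha)+(1-\alpha)x\le\log(1+2^x)$. Therefore
$$\begin{aligned}H(K|Y)&\le\alpha H(K|\mathcal E)+h_2(\alpha)+(1-\alpha)H(K|Y,\mathcal E^c)\\&\le\alpha H(K|\mathcal E)+\log\big(1+e(7.24+4\delta)\big)\\&\le\alpha H(K|\mathcal E)+4.38+\delta.\end{aligned}$$
Together with (10), this gives $\mathcal C_{\rm N}\ge R_{\rm N}-5.76-\delta$. ∎

## Appendix C. Proof of Th. 2

• **The entropy of a walk read at a random time.** The following lemma is the main step of the inner bound.

**Lemma 5.** *Let $V=(V_m)_{m\in\mathbb Z}$ be an integer-valued process with independent increments, and let $\kappa(m,m')=\mathbb P[V_m=V_{m'}]$. Let $M\sim p$ be finitely supported and independent of $V$. For every order $\preceq$ and every $\kappa$-greedy order $\preceq^*$,*
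$$\mathsf H_\kappa(p,\preceq)-\log e\ \le\ H(V_M|V)\ \le\ \mathsf H_\kappa(p,\preceq^*)+\log(2e).$$

*Proof.* Put $\Sigma_m=\sum_{m'}p(m')\mathbf 1\{V_{m'}=V_m\}$, so that $H(V_M|V)=-\mathbb E\log\Sigma_M$.

For the lower bound, let $\Sigma'_m$ be the same sum restricted to $m'\preceq m$. Lem. 4(a), applied to the law of $M$ given $(V,V_M)$, gives $\mathbb E\log(\Sigma'_M/\Sigma_M)\ge-\log e$. Jensen's inequality over $V$ gives $-\mathbb E\log\Sigma'_M\ge\mathsf H_\kappa(p,\preceq)$. Adding these two inequalities proves the bound.

For the upper bound, fix $m$. Let $\mathcal D=\{m':m'\preceq^*m\}$ be the set from which the greedy procedure selects $m$, and let $g$ be the maximal one-sided sum at that step. After reflecting the index if necessary, we may assume $g=g^+(m)$. Then
$$g^+(m')\le g\ \text{ for all }m'\in\mathcal D,\qquad \sum_{m'\in\mathcal D}p(m')\kappa(m,m')\le2g.\tag{11}$$
Define
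$$\Sigma^+=\sum_{m'\in\mathcal D,\ m'\ge m}p(m')\mathbf 1\{V_{m'}=V_m\}.$$
Then $\Sigma^+\le\Sigma_m$ and $\mathbb E\Sigma^+=g$.

Fix $x>0$ and add the terms of $\Sigma^+$ in increasing order of $m'$. Let $\nu$ be the first index at which the partial sum exceeds $x$, if there is one. On the event $\{\nu=m'\}$ we have $V_{m'}=V_m$, and the terms before $m'$ sum to at most $x$. The remaining terms sum to
$$\sum_{m''\in\mathcal D,\ m''\ge m'}p(m'')\mathbf 1\{V_{m''}=V_{m'}\}.$$
This expression depends only on increments after $m'$, so it is independent of $\{\nu=m'\}$. Its mean is $g^+(m')\le g$. Hence
$$g=\mathbb E\Sigma^+\le x+g\,\mathbb P[\Sigma^+>x],$$
that is, $\mathbb P[\Sigma^+\le x]\le x/g$.

Lem. 4(a), applied to $\Sigma^+/g$, now gives $\mathbb E\log\Sigma_m\ge\log g-\log e$. Use the second inequality in (11) and average over $m$. ∎

• **Outer bound.** Fix $(U,X)$ as in (1). Since $(M,J)$ is a function of $S$, and $A$ is independent of $(U,S)$,
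$$I(U;Y|A)-I(U;S)\le h(Y|A,J)-h(Y|U,A,J)-I(U;M|J).\tag{12}$$
The midpoint $t_J=(2J+1)\tau$ satisfies $|T-t_J|\le\tau$. Thus $\mathbb E(Y-At_J)^2\le4(1+P)$, and
$$h(Y|A,J)\le\tfrac12\log\big(8\pi e(1+P)\big).\tag{13}$$

Now condition on $J=j$. Let $p$ be the law of $M$, let $\preceq$ attain $\mathsf H(p)$, and put
$$v(m)=\sum_{m'\preceq m}p(m')\kappa_0(m,m').$$
Let $\phi$ be the standard Gaussian density. For every real $a$, define
$$f_m(y|u,a)=\mathbb E[\phi(y-X-aT)\mid U=u,M=m].$$
This is the density of $Y$ given $(U,A,M)=(u,a,m)$. Let $\mathbb Q$ again be the law under which $A\sim\mathcal N(\mu,1)$.

For any $x,x',t,t'$, the quantity $\mathbb E_{\mathbb Q}\int\phi(y-x-At)\phi(y-x'-At')\,dy$ is a value of a Gaussian density of variance $2+(t-t')^2$. If $\lfloor t\rceil=m$ and $\lfloor t'\rceil=m'$, then
$$1+|m-m'|\le2+|t-t'|\le\sqrt{3\,(2+(t-t')^2)}.$$
Averaging over $(x,t)$ and $(x',t')$ gives the collision bound
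$$\mathbb E_{\mathbb Q}\int f_m(y|u,A)\,f_{m'}(y|u,A)\,dy\le\sqrt{\frac3{2\pi}}\ \kappa_0(m,m').\tag{14}$$

Define
$$\Lambda=\frac{p(M)}{p(M|U)\,v(M)}\sum_{m'\preceq M}p(m'|U)f_{m'}(Y|U,A).$$
By (14) and $\mathbb E\,p(m'|U)=p(m')$,
$$\mathbb E_{\mathbb Q}\Lambda\le\sqrt{\frac3{2\pi}}\sum_m\frac{p(m)}{v(m)}\sum_{m'\preceq m}p(m')\kappa_0(m,m')=\sqrt{\frac3{2\pi}}.$$
So (5) gives $\mathbb E\log\Lambda\le\delta+\frac12\log\frac3{2\pi}$.

On the other hand, the sum in $\Lambda$ equals $F\cdot f(Y|U,A)$. Here $f$ is the density of $Y$ given $(U,A)$, and $F=\sum_{m'\preceq M}P_{M|UAY}(m'|U,A,Y)$. By Lem. 4(a),
$$\mathbb E\log\Lambda\ge-I(U;M)+\mathsf H(p)-\log e-h(Y|U,A).$$
Comparing the two bounds and averaging over $j$,
$$h(Y|U,A,J)+I(U;M|J)\ge\mathsf H(M|J)-\log e-\tfrac12\log\tfrac3{2\pi}-\delta.$$
With (12) and (13), this yields
$$\mathcal C_{\rm R}\le R_{\rm R}+\tfrac12\log(12e^3)+\delta\le R_{\rm R}+4+\delta.$$

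• **Inner bound: the strategy.** If $P<1$, the claimed inner bound is negative, so assume $P\ge1$. Let $\xi=(\xi_m)_{m\in\mathbb Z}$ be the two-sided integer random walk with $\xi_0=0$ whose steps have characteristic function $e^{-|\omega|}$ on $[-\pi,\pi]$. Fourier inversion gives, for $i\ge1$ and $x\in\mathbb Z$,
$$\mathbb P[\xi_{m+i}-\xi_m=x]=\frac{i\,\big(1-(-1)^xe^{-\pi i}\big)}{\pi(i^2+x^2)}.\tag{15}$$
These numbers are positive and sum to one over $x$, so the walk exists.

Let $U_0$ be uniform on $[-\Delta/2,\Delta/2)$, with $U_0,\xi,S$ independent. Choose
$$U=(U_0,\xi),\qquad X=(U_0+\xi_M-\mu T)\bmod\Delta.$$
Then $X$ is uniform and independent of $S$. By (2),
$$\mathcal C_{\rm R}\ge I(U;Y|A)\ge I(U;Y|A,J)-H(J|Y,A).\tag{16}$$

Put $V_m=\xi_m+\lfloor Bm\rceil$ and $\tilde Z=BT-\lfloor BM\rceil+Z$. Then
$$\bar Y:=Y\bmod\Delta=(U_0+V_M+\tilde Z)\bmod\Delta$$
is uniform given $(A,J)$. Since $|BT-\lfloor BM\rceil|\le(|B|+1)/2$, we have $\mathbb E\tilde Z^2\le2$. Also,
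$$h(\bar Y|U,A,J)\le H(V_M|\xi,A,J)+h(\bar Y|U,A,J,V_M)\le H(V_M|\xi,A,J)+h(\tilde Z).$$
Therefore
$$I(U;Y|A,J)\ge\tfrac12\log\frac{12P}{4\pi e}-H(V_M|\xi,A,J)\ge\tfrac12\log P-0.76-H(V_M|\xi,A,J).\tag{17}$$

• **Inner bound: collisions.** Given $B=b$, the process $V$ has independent increments. Let $i=|m-m'|\ge1$. The event $V_m=V_{m'}$ requires the increment of $\xi$ to equal a specified integer $x$ with $|x|\le|b|i+1$. By Cauchy–Schwarz,
$$i^2+x^2\le i^2+(1+i)(1+b^2i)\le i(1+i)\big(b^2+\tfrac32\big).$$
Hence (15) gives
$$\mathbb P[V_m=V_{m'}\mid B=b]\ge\frac{\kappa_0(m,m')}{\beta(b)},\qquad\beta(b)=\frac{\pi(b^2+3/2)}{1-e^{-\pi}}.$$
This also holds for $m=m'$. Call the kernel on the left $\kappa$. Every order then satisfies $\mathsf H_\kappa(p,\preceq)\le\mathsf H(p)+\log\beta(b)$. Applying Lem. 5 for each $(b,j)$, and then Jensen's inequality,
$$H(V_M|\xi,A,J)\le\mathsf H(M|J)+\log(2e)+\log\mathbb E\beta(B)\le\mathsf H(M|J)+5.49.\tag{18}$$

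• **Inner bound: the cost of $J$.** Let $\tilde T=2\tau(J+\Theta)$. Then $\mathbb E(\tilde T-T)^2\le4\tau^2/3$. Since $X$ has zero mean and is independent of $(S,A,Z)$,
$$\mathbb E(A\tilde T-Y)^2\le\tfrac43(1+\mu^2)\tau^2+P+1=\tfrac73(1+P).$$
By Lem. 4(b),
$$\begin{aligned}H(J|Y,A)&=h(A\tilde T-Y\mid Y,A)-\mathbb E\log(2\tau|A|)\\&\le\frac12\log\frac{7\pi e}6+\mathbb E\log\frac{\sqrt{1+\mu^2}}{|A|}\le3.23+2\delta.\end{aligned}\tag{19}$$
Combine (16)–(19) with $\frac12\log P\ge\frac12\log(1+P)-\frac12$. This gives $\mathcal C_{\rm R}\ge R_{\rm R}-9.98-2\delta$. ∎

## Appendix D. Proofs of Cor. 1, Lem. 2 and Cor. 2

• **Cor. 1.** For these states, $\mathbb E\big|\log|S|\big|=O(1)$, uniformly in $\ell$. Both $\log\sigma$ and $\frac12\log(1+P/\sigma^2)$ are 1-Lipschitz in $\log|S|$. So each differs from its value at $|S|=1$ by $O(1)$ in mean absolute value. This evaluates the first term of $R_{\rm N}$. Lem. 4(c) with a constant $\hat V$ gives $\mathbb P[\mathcal E]H(K|\mathcal E)\le H(K)=O(1)$. ∎

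• **Lem. 2.** Let $\zeta$ be an independent two-sided random walk whose step is $0$ with probability $1/2$, and is the odd integer $x$ with probability $2/(\pi x)^2$. The step has characteristic function $1-|\omega|/\pi$ on $[-\pi,\pi]$. Hence
$$\mathbb P[\zeta_m=\zeta_{m'}]=\int_0^1(1-u)^{|m-m'|}du=\kappa_0(m,m').$$
Lem. 5 gives
$$\mathsf H(p)-\log e\le H(\zeta_M|\zeta)\le\mathsf H_{\kappa_0}(p,\preceq^*)+\log(2e)\le\mathsf H(p)+\log(2e),\tag{20}$$
which proves the first claim.

Keeping only the term $m'=m$ shows that $\mathsf H(p)\le H(p)$. For the other direction, order the points by increasing probability. Splitting the sum according to whether $1+|m-m'|\le1/p(m)$ gives
$$\sum_{m'\preceq m}p(m')\kappa_0(m,m')\le p(m)\left(1+2\ln\frac1{p(m)}\right)+p(m).$$
Jensen's inequality then yields $\mathsf H(p)\ge H(p)-\log(2+2H(p))$. ∎

• **Cor. 2.** Put $w=\min\{c,\tau\}$, $L=\lfloor T/w\rfloor$ and $\gamma=1+(\log n)/(1+d)$. We must show that $\mathsf H(M|J)=\log(n/\gamma)+O(1)$.

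We have $H(J|L)\le1$. Also $H(L|J)=O(1)$: it is at most 1 if $w=\tau$, and at most $H(\lfloor S\rfloor)$ if $w=c$. By (20),
$$\mathsf H(M|J)=H(\zeta_M|\zeta,L)+O(1).$$

Round the infinite progression of step $d$ that contains the values of $T$, and list the resulting integers as $\cdots<m_1<m_2<\cdots$. In the Gaussian case, list all of $\mathbb Z$. Consecutive gaps lie between $(1+d)/3$ and $1+d$. Given $L$, the variable $M$ lies among $r=\lceil4n\rceil$ consecutive terms, say $m_1,\dots,m_r$. By comparison with the harmonic series, for every $i$ both
$$\sum_{j=i}^{i+r}\kappa_0(m_i,m_j)\qquad\text{and}\qquad\sum_{j=i-r}^{i+r}\kappa_0(m_i,m_j)$$
are within absolute constant factors of $\gamma$.

For the upper bound, let $\mathcal F_i$ be the event that $\zeta_{m_i}$ differs from all of $\zeta_{m_1},\dots,\zeta_{m_{i-1}}$. Then
$$\sum_{i=1}^r\mathbf 1_{\mathcal F_i}\sum_{j=i}^{i+r}\mathbf 1\{\zeta_{m_j}=\zeta_{m_i}\}\le2r,$$
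because each $j\le2r$ is counted at most once. The inner sum is independent of $\mathcal F_i$, so $\sum_i\mathbb P[\mathcal F_i]=O(n/\gamma)$. This is the expected number of distinct values among $\zeta_{m_1},\dots,\zeta_{m_r}$. Hence $H(\zeta_M|\zeta,L)\le\log(n/\gamma)+O(1)$.

For the lower bound, Jensen's inequality gives
$$H(\zeta_M|\zeta,L)\ge-\log\mathbb E\sum_{m'}p(m'|L)\kappa_0(M,m')\ge-\log(\gamma\chi)-O(1),$$
where $\chi=\sum_l\max_m\mathbb P[M=m,L=l]\le1$.

For a PAM state, $L$ takes $O(c/w)$ values, and $\mathbb P[M=m]\le(1+1/d)/\ell\le(1+d)/c$. For a Gaussian state, each term of $\chi$ is at most the supremum of the density $f_T$ on the corresponding cell. By unimodality, these suprema sum to at most $1/w+2f_T(0)$. In both cases $\chi=O(\min\{1,(1+d)/w\})=O(1/n)$, as required. ∎

## Appendix E. Proof of Lem. 1 and Lem. 3

• **The separation conditions.** The intervals $[i-\frac12,i+\frac12]$ for consecutive integers $i$ leave no gaps. So (3) implies that the sets $cs\mathcal A$, for distinct states $s$, are at distance at least $\eta=2\lceil\sqrt P\rceil+\frac12$ from one another. Likewise, (4) implies that for each $a\in\mathcal A$ the points $cas$ are at distance at least $\eta=2\lfloor\sqrt P\rfloor+\frac12$ from one another. In either case the states are uniformly separated and have finite variance, so $H(S)<\infty$.

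• **Outer bound.** Giving $S$ to the receiver yields
$$\mathcal C_{\rm N}\le\sup I(X;Y|S)=\sup\{I(X,S;Y)-H(S)+H(S|Y)\}.$$
Rank the states by the distance from $Y$ to $cs\mathcal A$, breaking ties by value. Let $\rho$ be the number of states ranked ahead of $S$. Then $(Y,\rho)$ determines $S$.

The distance for the true state is at most $|X+Z|$. Hence an interval of length $2|X+Z|$ contains $\rho+1$ points that are pairwise at least $\eta$ apart. It follows that $\mathbb E\rho\le x:=2\sqrt{1+P}/\eta$. The geometric distribution maximizes entropy on the nonnegative integers for a given mean, so
$$H(S|Y)\le H(\rho)\le(1+x)\log(1+x)-x\log x.$$
For $P>1$ and $\eta=2\lceil\sqrt P\rceil+\frac12$, we have $x\le1$, and the right side is at most 2. This proves Lem. 1.

For RCSI, replace $Y$ by $(Y,A)$ and rank the states by $|Y-cAs|$. Now $x\le2\sqrt5/2.5<1.79$, and the right side is less than $2.7$. This proves Lem. 3. ∎
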